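\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.05in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathcal V}
\newcommand{\M}{\mathfrak M}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\lc}{lc}

\title{\bfseries Recovering the Support and Resistance Levels in a Liquidation
Band from One Free Threshold at Several Discount Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider perpetual liquidation of a geometric multi-skew Brownian motion
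with at most $n$ support and resistance levels, at positive discount rates
exceeding the drift. One smooth-fit end of a continuation band, observed
exactly at finitely many known rates, determines the drift, the volatility,
and the number, positions and strengths of the levels that lie in the band at
all these rates. Any sufficiently large set of rates will do, the size required
depending only on $n$. Generically $2n+3$ rates suffice, whereas $2n+1$ do not.
We extend the criterion for selling at resistance to any number of levels. We
also determine exactly which models share the same optimal rules over an
interval of rates, provided that a support exists and that each support lies in
a band with a smooth-fit end at infinitely many of those rates.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A support level tends to turn a falling price upward, and a resistance level
tends to turn a rising price downward. Osler \cite{Osler00,Osler03} documents
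both effects in currency markets and traces them to orders concentrated at
particular prices. A holder who believes in such levels will let them shape the
prices at which she sells. This paper asks how much of her model can be read
back from those prices.

Levels of this kind can be represented by local-time terms in the dynamics.
Alvarez and Salminen \cite{AS} treat optimal stopping with one such term, and
Zervos et al.\ \cite{ZRLB} characterise the value function under a general
singular drift. Maeda \cite{M1} solves the liquidation problem with a support
below a resistance. The holder waits in a band which stops short of the
resistance (regime~A), straddles it (regime~B) or ends on it (regime~C), and an
explicit criterion decides when regime~C occurs. With the drift and volatility
known, a regime-A band reveals the support. With all other parameters known,
the strength of the resistance is revealed in regime~B only
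\cite[Theorems~4.3, 6.1 and 6.2]{M1}. The revised version \cite{M2} describes
the bands for any finite number of levels, using the method of Dayanik and
Karatzas \cite{DK}. Its explicit thresholds and identification results still
concern at most two levels.

We treat both the criterion and identification for any number of levels of
either sign, with no model parameter assumed known. Call an end of a band
\emph{free} if it is not a level. Our main result, Theorem~\ref{thm:main},
compares two models with at most $n$ levels each. Apart from at most $N(n)$
discount rates, if they have bands with the same free upper end, or the same
free lower end, then they have the same drift, the same volatility, the same
band, and the same levels and strengths inside it. The models need not be
generic. It follows that $2n+3$ generic rates suffice, one more than the number
of parameters. In regime~B of \cite{M1}, for example, the stop-loss threshold
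at seven generic rates fixes all six parameters of the two-level model.

Earlier work on inverse stopping problems uses other data. Ekstr\"om and Hobson
\cite{EH}, Hobson and Klimmek \cite{HK} and Klimmek \cite{Kl} construct a
diffusion from the values of a continuum of perpetual problems. Kruse and Strack
\cite{KS} fix the diffusion and seek a pay-off that makes a given rule optimal.
Newton and Vega Coso \cite{NV} recover smooth coefficients from complete
profiles of exit probabilities at two resetting rates. Here no value is
observed, and each rate supplies one number.

The opposite end of the band is hidden and in general moves with the rate, so
the observed threshold does not directly give the spectral data of any fixed
operator. The main step is to show that it nevertheless determines a reflection
coefficient. We do this with Ax's theorem on functional transcendence
\cite{Ax}. Two further ingredients are borrowed. Recovering interfaces from a
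reflection coefficient is the layer stripping of inverse scattering (see
\cite{BGHLZ}), whose local form parallels Simon's local Borg--Marchenko theorem
\cite{Simon}. The passage to a generic finite sample is a dimension count of
the kind used by Sontag \cite{Sontag}.

\subsection{Why several discount rates}

A band has two ends however many levels it contains, so a single rule cannot in
general reveal them all. The discount rate in this problem belongs to the
holder, not to the asset. Holders who agree on the dynamics but have different
funding costs therefore supply different observations of one model. Our results
use such observations and are consistent with the single-rate limitations found
in \cite{M1}. Theorem~\ref{thm:count}(iii) shows that the number of rates must
grow with the number of levels.

\subsection{Outline}

The model and the known structure of its solution are in
Section~\ref{sec:model}. Section~\ref{sec:cross} introduces the reflection
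coefficient. Section~\ref{sec:fb} gives the general criterion and orders the
three regimes by the rate (Theorem~\ref{thm:criterion}).
Section~\ref{sec:rigid} proves that a free threshold, as a function of the rate,
determines its band. Section~\ref{sec:ident} deduces the main theorem, the
number of rates required (Theorem~\ref{thm:count}) and the exact identified set
(Theorem~\ref{thm:set}). Section~\ref{sec:concl} lists what remains open. The
drift $\mu=-\sigma^2/2$ needs its own argument, given in
Appendix~\ref{app:zero}.

\section{The model}
\label{sec:model}

\subsection{Geometric multi-skew Brownian motion}

We work with the log-price $X$. A \emph{model} is a triple
$\Theta=(\mu,\sigma,\beta)$, where $\mu\in\R$, $\sigma>0$, and
$x\mapsto\beta_x\in(-1,1)$ vanishes outside a finite set of \emph{levels}. A
level $z$ is a \emph{support} if $\beta_z>0$ and a \emph{resistance} if
$\beta_z<0$. The log-price is the unique strong solution \cite{LeGall} of
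\[
dX_t=(\mu-\tfrac12\sigma^2)\,dt+\sigma\,dW_t+\sum_z\beta_z\,d\ell^z_t(X),
\]
where $\ell^z$ is symmetric local time. The set of models with at most $n$
levels is denoted by $\M_n$. It has dimension $2n+2$.

A rate $r$ is \emph{admissible} if $r>\mu^+:=\max(\mu,0)$. Put
\begin{equation}
\pi_x:=\frac{1+\beta_x}{1-\beta_x},\qquad
\theta:=\frac{\mu}{\sigma^2}-\frac12,\qquad c:=\theta+1,\qquad
k:=\sqrt{\theta^2+2r/\sigma^2}.
\label{eq:k}
\end{equation}
Admissibility gives $k>|\theta|$ and $k>|c|$. A continuous function $u$ is
\emph{$r$-harmonic} on an open interval if
\[
u''+2\theta u'=\frac{2r}{\sigma^2}\,u\quad\text{off the levels},\qquad
u'(z^-)=\pi_z\,u'(z^+)\quad\text{at each level }z.
\]
Between levels $(e^{2\theta x}u')'$ has the sign of $u$, and crossing a level
preserves the sign of $u'$. This gives the following property of an
$r$-harmonic $u\not\equiv0$.
\begin{itemize}
\item[(P)] If $u(x)\ge0$ and $u'(x^+)\ge0$, then $u$ is strictly increasing to
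the right of $x$. If $u(x)\ge0$ and $u'(x^-)\le0$, then $u$ is strictly
decreasing to the left of $x$.
\end{itemize}

\subsection{The stopping problem}

For admissible $r$ and $g(x):=e^x$ let
\[
v_r(x):=\sup_\tau\E_x\bigl[e^{-r\tau}g(X_\tau)\mathbf 1_{\{\tau<\infty\}}\bigr],
\qquad D_r:=\{v_r>g\}.
\]
The components of $D_r$ are the \emph{bands}. We quote the following from
\cite[Theorem~3.1, Lemma~2.12 and Proposition~2.15]{M2}.

\begin{proposition}[Structure]
\label{prop:structure}
The value $v_r$ is the unique continuous function $v\ge g$ such that
\begin{enumerate}
\item[(a)] $\{v>g\}$ is a finite union of bounded open intervals, on each of
which $v$ is $r$-harmonic;
\item[(b)] $\pi_x\,v'(x^+)\le v'(x^-)$ for every $x\in\R$.
\end{enumerate}
Every band contains a support, and the exit time of $D_r$ is optimal.
\end{proposition}

At $x\notin D_r$ we have $v_r'(x^-)\le e^x\le v_r'(x^+)$. By (b), therefore,
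every support lies in $D_r$, and $v_r$ is $C^1$ off the levels. An end of a
band is either \emph{free}, in which case it is not a level and smooth fit
holds, or \emph{pinned}, in which case it is a resistance.

\section{The crossing map and the reflection coefficient}
\label{sec:cross}

\subsection{The crossing matrix}

Between levels an $r$-harmonic function has the form
$e^{-\theta x}(Ae^{-kx}+Be^{kx})$. Smooth fit to $g$ at $y$ means
\begin{equation}
A=\frac{k-c}{2k}\,e^{(c+k)y},\qquad B=\frac{k+c}{2k}\,e^{(c-k)y}.
\label{eq:fit}
\end{equation}
Let $z_1<\dots<z_m$, with $m\ge1$, be consecutive levels with coefficients
$\beta_1,\dots,\beta_m$. The pair $(A,B)^\top$ below $z_j$ is obtained from the
pair above it by the crossing matrix of \cite{M1}. In our coordinates it is
\begin{equation}
T_j=\frac1{(1-\beta_j)k}
\begin{pmatrix}k+\beta_j\theta&-\beta_j(k-\theta)e^{2kz_j}\\
-\beta_j(k+\theta)e^{-2kz_j}&k-\beta_j\theta\end{pmatrix}
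=:\begin{pmatrix}\xi_j&\eta_je^{2kz_j}\\ \zeta_je^{-2kz_j}&\chi_j\end{pmatrix}.
\label{eq:T}
\end{equation}
Set $M:=T_1\cdots T_m$. Its determinant $\prod_j\pi_{z_j}$ is a positive
constant.

In this section $\theta$ is fixed and $k$ is a variable. Let $\mathcal R$ be the
field of quotients of finite sums $\sum_i\phi_i(k)e^{\lambda_ik}$, with real
$\lambda_i$ and real rational functions $\phi_i$. Each non-zero
$f\in\mathcal R$ has a unique \emph{leading term} $\lc(f)e^{k\deg f}$, with
$\lc(f)$ a rational function, such that
\[
f=\lc(f)\,e^{k\deg f}\bigl(1+O(e^{-\varepsilon k})\bigr)
\quad\text{as }k\to+\infty,\text{ for some }\varepsilon>0.
\]
Leading terms multiply. We set $\deg0=-\infty$.

\begin{lemma}[Leading terms]
\label{lem:lead}
The entries of $M$ are non-zero elements of $\mathcal R$, with leading terms
\[
\begin{aligned}
M_{11}&:\ \xi_1\cdots\xi_m,&
M_{12}&:\ \xi_1\cdots\xi_{m-1}\eta_m\,e^{2kz_m},\\
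M_{21}&:\ \zeta_1\xi_2\cdots\xi_m\,e^{-2kz_1},\qquad&
M_{22}&:\ \zeta_1\xi_2\cdots\xi_{m-1}\eta_m\,e^{2k(z_m-z_1)},
\end{aligned}
\]
except that $M_{22}=\chi_1$ when $m=1$.
\end{lemma}

\begin{proof}
Use induction on $m$. Each entry of $MT_{m+1}$ is a sum of two terms. The degree
of the term coming from the first column of $M$ exceeds that of the other by
$2(z_{m+1}-z_m)>0$.
\end{proof}

\subsection{Layer stripping}

Suppose that $z_1,\dots,z_m$ are the levels inside a band. Put $\delta:=0$ if
its lower end is free, and $\delta:=e^{2ka}$ if that end is pinned at $a<z_1$.
Define
\[
(G_1,G_2):=(1,\delta)M,\qquad R:=-G_2/G_1.
\]
We call $R\in\mathcal R$ the \emph{reflection coefficient} of the band. By
Lemma~\ref{lem:lead}, $G_j$ has the same leading term as $M_{1j}$. Hence
\begin{equation}
\lc(R)=\frac{\beta_m(k-\theta)}{k+\beta_m\theta},\qquad \deg R=2z_m.
\label{eq:lcR}
\end{equation}
The \emph{list} of the band consists of the pairs $(z_j,\beta_j)$, preceded by
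$(a,-1)$ if the lower end is pinned. A list assigns the coefficient $0$ to every
point that it does not contain.

\begin{lemma}[Layer stripping]
\label{lem:strip}
Let $R,\tilde R$ belong to two different lists, with the same $\theta$. Let $y$
be the highest point to which the lists assign different coefficients. Then
$\deg(R-\tilde R)=2y$. In particular $R$ determines the list.
\end{lemma}

\begin{proof}
By \eqref{eq:T}, $R=R_m$, where $R_0=-\delta$ and
\[
R_j=\frac{\beta_j(k-\theta)e^{2kz_j}+(k-\beta_j\theta)R_{j-1}}
{k+\beta_j\theta+\beta_j(k+\theta)e^{-2kz_j}R_{j-1}}.
\]
A step with the pair $(a,-1)$ sends $0$ to $-e^{2ka}$, and a step with
coefficient $0$ is the identity. We may therefore start both recursions from
$0$ and run them over the union of the two sets of points. By induction,
$e^{-2kz_j}R_j\to\beta_j$ as $k\to\infty$. After the step at $y$, the difference
of the two recursions is thus asymptotic to a non-zero constant times $e^{2ky}$.

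Each later step is the same for both lists and has $|\beta_j|<1$. It multiplies
the difference by $(1-\beta_j^2)k^2$ divided by the product of the two
denominators. This factor tends to $1-\beta_j^2\neq0$.
\end{proof}

\section{The free boundary}
\label{sec:fb}

\subsection{Dependence on the rate}

\begin{lemma}
\label{lem:rate}
\begin{enumerate}
\item[(i)] $v_r$ and $D_r$ are non-increasing in $r$. For each $x$, the
quantities $v_r(x)$ and $v_r'(x^\pm)$ are continuous in $r$.
\item[(ii)] A given point is a free upper end for at most one rate, and a free
lower end for at most one rate.
\item[(iii)] A fixed non-empty open interval is not contained in $D_r$ when $r$
is large.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The map $r\mapsto v_r(x)$ is finite, and it is a supremum of non-increasing
convex functions. So it is non-increasing and continuous. On a compact interval
with no level in its interior, $e^{2\theta x}v_r'$ is absolutely continuous.
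Almost everywhere its derivative is either $2r\sigma^{-2}e^{2\theta x}v_r$ or
$(e^{2\theta x}g')'$. For $r$ in a compact set, these expressions and $v_r$ are
uniformly bounded, so the $v_r'$ are uniformly bounded and uniformly Lipschitz.
The Arzel\`a--Ascoli theorem gives continuity of $r\mapsto v_r$ in $C^1$ of the
interval.

(ii) At a free upper end $b$ we have $v_r(b)=v_r'(b)=e^b$ and
$v_r''(b^-)=(2r/\sigma^2-2\theta)e^b$. If this held at two rates, the larger
rate would give the larger value just below $b$, contrary to (i). Lower ends
are treated in the same way.

(iii) We may assume that the interval contains no level. If it lies in $D_r$,
then on it
\[
(v_r-g)''+2\theta(v_r-g)'\ge2(r-\mu)g/\sigma^2.
\]
Integrate against a fixed non-negative, non-zero test function. The left side
stays bounded as $r\to\infty$, because $v_r-g$ does, and the right side does
not.
\end{proof}

Apply (iii) to the gaps between consecutive levels and to the two outer
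half-lines. For large $r$ it shows that the closure of each band contains just
one level, which is a support. Both ends are then free.

\subsection{The three geometries}

For $y\ne x$, let $h_{x,y}$ be the function that is $r$-harmonic between $x$ and
$y$ and equals $g$ at both points. It exists and is unique by (P), and
\eqref{eq:T} gives it explicitly. It is the reward for stopping on leaving that
interval, so $h_{x,y}\le v_r$. Put
\[
s^-:=\inf_{y<x}h_{x,y}'(x^-),\qquad s^+:=\sup_{y>x}h_{x,y}'(x^+),\qquad
\beta_x^\star(r):=\frac{s^--s^+}{s^-+s^+}.
\]
None of these quantities involves $\beta_x$. Letting $y\to x$ gives
$s^-\le e^x\le s^+$. For $y<x$ we have $g(y)<g(x)$, so $h_{x,y}'(x^-)>0$ by (P),
and $s^-\ge0$. The bound $h_{x,y}(x+\varepsilon)\le v_r(x+\varepsilon)$ for
$y\ge x+\varepsilon$ shows that $s^+<\infty$. Thus
$\beta_x^\star(r)\in[-1,0]$.

\begin{theorem}[Criterion and order of the regimes]
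\label{thm:criterion}
Consider any model, at admissible rates.
\begin{enumerate}
\item[(i)] $x\notin D_r$ if and only if $\beta_x\le\beta_x^\star(r)$. In that
case $v_r'(x^\pm)=s^\pm$, and $\beta_x^\star(r)=0$ unless $x$ is a pinned end.
\item[(ii)] For each resistance $z$ there are numbers
$\mu^+\le r_B\le r_A<\infty$ such that $z$ lies inside a band for $r<r_B$, is an
end of a band for $r_B\le r<r_A$, and lies outside $\overline{D_r}$ for $r>r_A$.
If $r_B>\mu^+$, then
\begin{equation}
r_B<r_A\qquad\text{and}\qquad\beta_z=\beta_z^\star(r_B).
\label{eq:release}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The inequality is equivalent to $\pi_xs^+\le s^-$. Let $x\notin D_r$. From
$h_{x,y}\le v_r$ we get $v_r'(x^-)\le s^-$ and $v_r'(x^+)\ge s^+$. Equality
holds on each side: take $y$ to be the far end of the adjacent band if there is
one, and let $y\to x$ otherwise. Proposition~\ref{prop:structure}(b) now gives
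$\pi_xs^+\le s^-$. If $x$ is not a pinned end, then $v_r$ is differentiable at
$x$, so $s^-=s^+$.

Conversely, suppose $\pi_xs^+\le s^-$. Let $u$ be $r$-harmonic on $\R$, with
$u(x)=g(x)$ and $u'(x^+)=s^+$. Then $u'(x^-)\le s^-$. Applying (P) to
$u-h_{x,y}$ gives $u(y)\ge g(y)$ for every $y$. As $e^{-rt}u(X_t)$ is a positive
local martingale, $v_r\le u$. Hence $x\notin D_r$.

(ii) Let $r_B$ be the infimum of the admissible rates with $z\notin D_r$, and
$r_A$ that of the admissible rates with $z\notin\overline{D_r}$. The first
assertion follows from Lemma~\ref{lem:rate}. If $r_B>\mu^+$, let $r\uparrow r_B$
in $v_r'(z^-)=\pi_zv_r'(z^+)$. By (i) the limit reads
$\beta_z=\beta_z^\star(r_B)$. Since $\pi_z<1$, the function $v_{r_B}$ has a kink
at $z$. The kink persists at slightly larger rates by Lemma~\ref{lem:rate}(i),
so $z$ remains an end.
\end{proof}

Part (i) is the chord test for a concave majorant \cite{DK}, written in terms of
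the skew. For one support below one resistance it reduces to the criterion of
\cite[Theorem~4.3]{M1}. Part (ii) says that a resistance passes through the
regimes in the order B, C, A as the rate rises, and that it cannot go from B to
A without spending an interval of rates in C.

\subsection{The threshold equations}

Let $(a,b)$ be a band with a free upper end, and set
\[
d:=a-b,\qquad w:=e^{-2kb},\qquad\rho:=\frac{k+c}{k-c}.
\]

\begin{lemma}
\label{lem:eq}
There are non-zero $p,q,w_1,w_2\in\mathcal R$, depending only on $\theta$, $c$
and the list of the band, such that, away from their poles,
\begin{equation}
e^{(c+k)d}=p\,(w-w_1),\qquad e^{(c-k)d}=q\,\frac{w-w_2}{w}.
\label{eq:master}
\end{equation}
They are given by $w_1=1/(\rho R)$ and
\[
\begin{array}{llll}
a\text{ free:}&p=\rho M_{12},&q=M_{22},&w_2=-M_{21}/(\rho M_{22})\ne w_1;\\[4pt]
a\text{ pinned:}\quad&p=(k+c)G_2/(2k),\quad&q=e^{-2ka}p,\quad&w_2=w_1.
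\end{array}
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fit}, the pair of $v_r$ next to $a$ is
$\frac{k-c}{2k}e^{(c+k)b}M(1,\rho w)^\top$. If $a$ is free, equate it to
\eqref{eq:fit} at $y=a$. This gives
\[
e^{(c+k)d}=M_{11}+\rho wM_{12},\qquad
\rho w\,e^{(c-k)d}=M_{21}+\rho wM_{22}.
\]
Here $w_1\ne w_2$ because $\det M\ne0$. If $a$ is pinned, the condition
$v_r(a)=e^a$ reads $e^{(c+k)d}=\frac{k-c}{2k}(G_1+\rho wG_2)$. Multiplying by
$e^{-2kd}=e^{-2ka}/w$ gives the second equation. The four coefficients are
non-zero by Lemma~\ref{lem:lead}.
\end{proof}

\begin{remark}[lower ends]
\label{rem:reflect}
The reflection $x\mapsto-x$ exchanges upper and lower ends and replaces
$\beta_x$ by $-\beta_{-x}$. For the reflected problem, \eqref{eq:fit},
\eqref{eq:T} and \eqref{eq:master} hold with $(-\theta,-c)$ in place of
$(\theta,c)$. The only link between $\theta$ and $c$ used in the next section
and in the appendix is that $c-\theta$ is a fixed number in $\{1,-1\}$. Those
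arguments therefore cover free lower ends as well.
\end{remark}

\section{Rigidity of a free threshold}
\label{sec:rigid}

From now on a tilde marks the objects attached to a second model
$\tilde\Theta$.

\begin{proposition}[Rigidity]
\label{prop:rigid}
For $r$ in an open interval, let $(a(r),b(r))$ be a band of $\Theta$ and
$(\tilde a(r),b(r))$ a band of $\tilde\Theta$, with $b(r)$ free in both models.
Suppose that the two lists do not depend on $r$, and that $b$, $d=a-b$ and
$\tilde d=\tilde a-b$ are analytic and non-constant. Then $\theta=\tilde\theta$,
$\sigma=\tilde\sigma$, the lists coincide, and $a=\tilde a$.
\end{proposition}

The idea is that $w$ is transcendental over the coefficients of
\eqref{eq:master}, so that the root $w_1$ can be recognised by unique
factorisation.

\subsection{Two algebraic lemmas}

We work in the field of germs of meromorphic functions of $r$ at a point of the
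interval. In this section a prime denotes $d/dr$. Let
\[
\V:=\operatorname{span}_\C\{1,k,\tilde k\},\qquad
F:=\C\bigl(k,\tilde k,\ e^f:f\in\V\bigr).
\]
Since $k'=1/(\sigma^2k)$, and similarly for $\tilde k$, the field $F$ is closed
under differentiation. It contains $p,q,w_1,w_2$ and their counterparts for
$\tilde\Theta$, all as non-zero elements.

We use Ax's theorem \cite[Theorem~3]{Ax} in the following form. If
$y_1,\dots,y_\nu$, with $\nu\ge1$, are holomorphic germs in one variable that
are linearly independent over $\Q$ modulo constants, then
\[
\trdeg_\C\C(y_1,\dots,y_\nu,e^{y_1},\dots,e^{y_\nu})\ge\nu+1.
\]

\begin{lemma}
\label{lem:ax}
Let $K\supset F$ be a field of germs. Let $f_1,\dots,f_\nu$ be holomorphic germs
such that every $f_i$ and $e^{f_i}$ is algebraic over $K$. Then the $\Q$-span of
the $f_i$ modulo $\V$ has dimension at most $\trdeg_FK$.
\end{lemma}

\begin{proof}
We may assume that the $f_i$ are independent modulo $\V$. Put
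$s:=\trdeg_FF(f,e^f)\le\trdeg_FK$, and choose a transcendence basis from among
the $f_i$ and $e^{f_i}$. The algebraic equations for the remaining ones involve
only finitely many elements of $F$. These are algebraic over a field
$F_0=\C(k,\tilde k,e^{h_1},\dots,e^{h_l})$, where $h_1,\dots,h_l\in\V$ are
independent over $\Q$ modulo constants. Each $h_j$ lies in $F_0$, and
$\tilde k$ is algebraic over $\C(k)$. Hence
$\trdeg_\C\C(h,f,e^h,e^f)\le1+l+s$. By Ax's theorem this degree is at least
$l+\nu+1$, so $\nu\le s$.
\end{proof}

\begin{lemma}
\label{lem:const}
A germ $f$ is constant in each of the following cases:
\begin{enumerate}
\item[(i)] $f\in\V$ and $kf\in\V$;
\item[(ii)] $kf\in\V$, $\tilde kf\in\V$, and $\tilde k/k$ is not constant.
\end{enumerate}
\end{lemma}

\begin{proof}
If $\tilde k/k$ is constant, (i) is immediate. Otherwise $k^2$ and $\tilde k^2$
are non-proportional polynomials of degree one in $r$, so
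$1,k,\tilde k,k\tilde k$ are linearly independent over $\C(r)$.

In (i) write $f=x_0+x_1k+x_2\tilde k$. Then $x_1k^2+x_2k\tilde k\in\V$, which
forces $x_1=x_2=0$. In (ii) write $kf=x_0+x_1k+x_2\tilde k$ and
$\tilde kf=y_0+y_1k+y_2\tilde k$. Comparing the two resulting expressions for
$k\tilde kf$ gives $x_0=0$ and $x_2\tilde k^2=y_1k^2$. So $x_2=0$ and $f=x_1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rigid}}

If $c=0$, the product of the two equations \eqref{eq:master} is
\begin{equation}
pq\,(w-w_1)(w-w_2)=w,
\label{eq:quad}
\end{equation}
so $w$ is algebraic over $F$. The case $c=\tilde c=0$ is treated in
Appendix~\ref{app:zero}. The hypotheses are symmetric in the two models, so here
we assume $c\ne0$. Put
\[
f_0:=-2kb,\qquad f_1:=(c+k)d,\qquad f_2:=(c-k)d,\qquad K:=F(b,b',w),
\]
and let $U$ be the $\Q$-span of $f_0,f_1,f_2$ modulo $\V$.

\smallskip
\emph{Step 1: $w$ is transcendental over $F$, and $K=F(b,w,d)$.}
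We have $(c-k)f_1'-(c+k)f_2'=2ck'd$. Logarithmic differentiation of
\eqref{eq:master} therefore gives
\begin{equation}
2ck'\,d=\Bigl(\frac{c-k}{w-w_1}-\frac{c+k}{w-w_2}+\frac{c+k}{w}\Bigr)w'+\Phi,
\qquad\Phi\in F(w).
\label{eq:diff}
\end{equation}
Suppose that $w$ is algebraic over $F$. Then so is $w'$, and hence so are $d$,
$e^{f_1}$ and $e^{f_2}$. Lemma~\ref{lem:ax} gives $f_1,f_2\in\V$, so
$d,kd\in\V$. By Lemma~\ref{lem:const}(i), $d$ is constant, a contradiction.

The bracket in \eqref{eq:diff} is a rational function of $w$ with a pole at
$0$. As $w$ is transcendental, the bracket is a non-zero germ. Thus
$F(w,w')=F(w,d)$. Since $w'=-2(k'b+kb')w$, it follows that $K=F(b,w,d)$.

\smallskip
\emph{Step 2: the dimension of $U$.}
For integers $n_0,n_1,n_2$,
\begin{equation}
e^{n_0f_0+n_1f_1+n_2f_2}
=p^{n_1}q^{n_2}\,w^{n_0-n_2}(w-w_1)^{n_1}(w-w_2)^{n_2}.
\label{eq:monomial}
\end{equation}
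If $a$ is free, then $0,w_1,w_2$ are distinct, and \eqref{eq:monomial} lies in
$F$ only when all $n_i$ vanish. If $a$ is pinned, it lies in $F$ only when
$(n_0,n_1,n_2)$ is a multiple of $(1,-1,1)$, and in that case
$f_0-f_1+f_2=-2ka\in\V$. In both cases,
\begin{equation}
n_0f_0+n_1f_1+n_2f_2\in\V\iff e^{n_0f_0+n_1f_1+n_2f_2}\in F.
\label{eq:star}
\end{equation}
So $\dim U=3$ if $a$ is free, and $\dim U=2$ if $a$ is pinned. In the pinned
case $d=a-b$ with $a$ constant, so $K=F(b,w)$. Lemma~\ref{lem:ax} now gives
\[
\trdeg_FK=\dim U.
\]
Thus $b,w,d$ are algebraically independent over $F$ in the free case, and $b,w$
are so in the pinned case. In both cases $d\notin F$.

\smallskip
\emph{Step 3: $\tilde w$ is algebraic over $K$.}
Suppose not. Then $\tilde c\ne0$ by \eqref{eq:quad}, so Steps 1 and 2 apply to
$\tilde\Theta$. The two models share $b$, and hence
$\tilde K\subset K(\tilde w)$. Lemma~\ref{lem:ax} gives
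$\dim(U+\tilde U)\le\dim U+1$. As $\dim\tilde U\ge2$, we get
$U\cap\tilde U\ne0$.

So some integer combination of the $\tilde f_i$ lies outside $\V$ and is
congruent modulo $\V$ to an integer combination of the $f_i$. Its exponential
lies in $K$. By \eqref{eq:monomial} and \eqref{eq:star} for $\tilde\Theta$, this
exponential is a non-constant rational function of $\tilde w$ over $F$. That
makes $\tilde w$ algebraic over $K$, a contradiction.

\smallskip
\emph{Step 4: $\tilde k/k$ is a rational number, and $U=\tilde U$.}
By Step 3 and Lemma~\ref{lem:ax}, the class of $\tilde f_0$ lies in $U$. Hence
there are $\lambda_0,\lambda_1,\lambda_2\in\Q$ with
\[
\tilde kb-\lambda_0kb-(\lambda_1c+\lambda_2k)d\in F.
\]
In the free case, Step 2 gives $\tilde k=\lambda_0k$. In the pinned case it
gives $\tilde k=(\lambda_0-\lambda_2)k-\lambda_1c$. Here $\lambda_0\ne\lambda_2$
because $\tilde k$ is not constant. Squaring then shows that $\lambda_1=0$,
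because $k\notin\C(r)$.

In either case $\tilde k=(i/j)k$ for positive integers $i,j$. With
$\omega:=e^{-2kb/j}$ we have $w=\omega^j$ and $\tilde w=\omega^i$. Thus
$\tilde w$ is transcendental over $F$, so $\tilde c\ne0$ and Steps 1 and 2 apply
to $\tilde\Theta$. Every element of either field $K$, $\tilde K$ is algebraic
over the other. Lemma~\ref{lem:ax} gives
$\dim(U+\tilde U)\le\dim U=\dim\tilde U$, that is, $U=\tilde U$. In particular
$a$ and $\tilde a$ are both free or both pinned.

\smallskip
\emph{Step 5: $\tilde k=k$.}
A positive multiple of each of $\tilde f_1,\tilde f_2$ is congruent modulo $\V$
to an integer combination of $f_0,f_1,f_2$. The same holds with the models
exchanged. Exponentiate these relations and use \eqref{eq:monomial}. As $\omega$
is transcendental over $F$, we obtain identities between rational functions of
$\omega$. They show that the polynomials
\[
(\omega^j-w_1)(\omega^j-w_2)\qquad\text{and}\qquad
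(\omega^i-\tilde w_1)(\omega^i-\tilde w_2)
\]
have the same roots in an algebraic closure of $F$. They have $2j$ and $2i$
distinct roots in the free case, and $j$ and $i$ in the pinned case. So $i=j$.
Hence $\tilde k=k$, $\tilde w=w$ and $\{\tilde w_1,\tilde w_2\}=\{w_1,w_2\}$.

\smallskip
\emph{Step 6: conclusion.}
By the definition of $\tilde f_1$ and $\tilde f_2$,
\begin{equation}
(\tilde c-k)\tilde f_1-(\tilde c+k)\tilde f_2=0.
\label{eq:elim}
\end{equation}
Suppose that the lower ends are free and $(\tilde w_1,\tilde w_2)=(w_2,w_1)$.
Then the exponentials of $\tilde f_1-f_2-f_0$ and $\tilde f_2-f_1+f_0$ lie in
$F$. By \eqref{eq:star} and $U=\tilde U$, both germs lie in $\V\subset F$.
Substituting in \eqref{eq:elim} gives $4\tilde ck\,b\in F+Fd$. Since
$\tilde c\neq0$, this contradicts the algebraic independence of $b$ and $d$.

Therefore $\tilde w_1=w_1$ and $\tilde w_2=w_2$. The same reasoning puts
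$\tilde f_1-f_1$ and $\tilde f_2-f_2$ in $\V$, and \eqref{eq:elim} gives
$2k(\tilde c-c)d\in F$. As $d\notin F$, we get $\tilde c=c$. So
$\tilde\theta=\theta$, and $\tilde k=k$ gives $\tilde\sigma=\sigma$. Now
$\tilde w_1=w_1$ says that $\tilde R=R$, and the lists coincide by
Lemma~\ref{lem:strip}. Finally $\tilde p=p$, and the first equation of
\eqref{eq:master} gives $\tilde d=d$. \qed

\section{Identification}
\label{sec:ident}

\subsection{One threshold determines its band}

A set or map is \emph{definable} if it is given by a first-order formula in the
ordered real field with exponentiation. This structure is o-minimal
\cite{Wilkie}: every definable subset of $\R$ is a finite union of points and
intervals. We use the following standard consequences \cite{vdD,vdDM}.
\begin{itemize}
\item In a definable family of finite sets, the cardinalities are bounded.
\item A definable family of non-empty sets has a definable selection.
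\item A definable function of one variable is analytic outside a finite set.
\item Definable images and closures do not raise dimension, and definable maps
with finite fibres preserve it. A definable subset of $\R^\nu$ of dimension less
than $\nu$ is Lebesgue-null.
\end{itemize}

\begin{theorem}[Identification from one threshold]
\label{thm:main}
For every $n$ there is an integer $N(n)$ with the following property. Let
$\Theta,\tilde\Theta\in\M_n$. Then the following holds at all but at most $N(n)$
of the rates admissible for both. If a band $J$ of $\Theta$ and a band
$\tilde J$ of $\tilde\Theta$ have the same upper end or the same lower end, and
this end is free for $\Theta$, then
\begin{equation}
\tilde\mu=\mu,\qquad\tilde\sigma=\sigma,\qquad\tilde J=J,\qquad
\tilde\beta_x=\beta_x\ \text{ for all }x\in J.
\label{eq:same}
\end{equation}
\end{theorem}

\begin{proof}
Let $\Sigma(\Theta,\tilde\Theta)$ be the set of rates at which the implication
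fails. We have $x\in D_r$ if and only if $h_{y_1,y_2}(x)>g(x)$ for some
$y_1<x<y_2$. By \eqref{eq:k} and \eqref{eq:T}, this is a definable condition on
$(\Theta,r,x)\in\M_n\times\R^2$. The sets $\Sigma(\Theta,\tilde\Theta)$ thus
form a definable family, and it is enough to show that each is finite.

Suppose that one is infinite, so that it contains an interval. On this interval
choose definably a pair of bands $J(r),\tilde J(r)$ for which the implication
fails. After passing to a subinterval we may assume that
\begin{itemize}
\item the ends of both bands are analytic in $r$;
\item the levels inside each band do not change;
\item each end is either always free or always equal to one fixed level;
\item the common end is always on the same side.
\end{itemize}
By Remark~\ref{rem:reflect} we may take the common end to be the upper end
$b(r)$.

The bands $J(r)$ contain a fixed support, so they are nested by
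Lemma~\ref{lem:rate}(i). The same holds for the $\tilde J(r)$. Thus $a$ and
$\tilde a$ are non-decreasing, and $b$ is strictly decreasing by
Lemma~\ref{lem:rate}(ii). It follows that $b(r)$ is free for $\tilde\Theta$ too,
and that $d$ and $\tilde d$ are strictly increasing.
Proposition~\ref{prop:rigid} now gives \eqref{eq:same} on the subinterval, a
contradiction.
\end{proof}

\subsection{How many rates are needed}

An \emph{observation} of $\Theta$ at an admissible rate is one free end of one
band, labelled upper or lower. A model $\tilde\Theta$ \emph{reproduces} it if the
rate is admissible for $\tilde\Theta$ and some band of $\tilde\Theta$ has that
end on that side.

We say that rates $r_1,\dots,r_\nu$ \emph{suffice} for $\Theta\in\M_n$ if the
following holds for every choice of one observation at each rate, taken from
bands $J_1,\dots,J_\nu$. Every $\tilde\Theta\in\M_n$ that reproduces the
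observations has $\tilde\mu=\mu$ and $\tilde\sigma=\sigma$, and has
$\tilde\beta=\beta$ on at least one $J_i$, hence on $\bigcap_iJ_i$. If this
intersection contains $n$ levels, the conclusion is $\tilde\Theta=\Theta$.

\begin{theorem}[Number of rates]
\label{thm:count}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] For every $\Theta\in\M_n$, any $N(n)+1$ distinct admissible rates
suffice.
\item[(ii)] For every $\Theta\in\M_n$, all $(2n+3)$-tuples of admissible rates
outside a closed Lebesgue-null set, depending on $\Theta$, suffice.
\item[(iii)] Fix any positive rates $r_1,\dots,r_{2n+1}$. There is a non-empty
open set $O$ of $n$-level models such that, at each $r_i$, all $n$ levels lie in
one band. Almost every $\Theta\in O$ shares the $2n+1$ upper ends of these bands
with infinitely many other members of $O$, so the rates do not suffice for it.
\end{enumerate}
If $\mu$ and $\sigma$ are known and the rates are admissible, (ii) and (iii)
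hold with $2n+1$ and $2n-1$ rates respectively.
\end{theorem}

\begin{proof}
If a tuple does not suffice, then all its entries lie in
$\Sigma(\Theta,\tilde\Theta)$ for a single $\tilde\Theta\in\M_n$. This gives (i).

For (ii), consider the definable set
\[
\bigl\{(\tilde\Theta,r_1,\dots,r_{2n+3}):
r_i\in\Sigma(\Theta,\tilde\Theta)\text{ for all }i\bigr\}.
\]
Its fibres over $\M_n$ are finite by Theorem~\ref{thm:main}, so its dimension is
at most $2n+2$. The closure of its projection to $\R^{2n+3}$ is therefore null.

For (iii), start from a model with one support and $\mu<\min_ir_i$. Let $(a,b)$
be its band at the rate $\max_ir_i$. Choose a compact interval
$\Lambda\subset(a,b)$ with the support in its interior, and add $n-1$ levels in
that interior. The function $h_{a,b}$ depends continuously on the parameters,
and it exceeds $g$ on $\Lambda$ when the added coefficients vanish. It therefore
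does so on a non-empty open set $O$ of $n$-level models with $\mu<\min_ir_i$ and
all levels in $\Lambda$. By Lemma~\ref{lem:rate}(i), these models have
$\Lambda\subset D_{r_i}$ for every $i$.

Take $O$ to be a box. The upper ends define a definable map $O\to\R^{2n+1}$.
The union of its finite fibres is definable and has dimension at most $2n+1$,
so it is null in $O$.

With $\mu$ and $\sigma$ fixed, the same arguments apply in a parameter space of
dimension $2n$.
\end{proof}

\subsection{The identified set}

We now suppose that the whole rule is observed over an interval of rates.

\begin{theorem}[Identified set]
\label{thm:set}
Let $\Theta$ have at least one support, and let $\mu^+<r_0<r_1$. Assume that
\begin{itemize}
\item[(F)] each support lies in a band with a free end for infinitely many
$r\in[r_0,r_1]$.
\end{itemize}
Let $\tilde\Theta$ be a model with any finite number of levels and
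$\tilde\mu<r_0$. Then $\tilde D_r=D_r$ for all $r\in[r_0,r_1]$ if and only if
\begin{equation}
\tilde\mu=\mu,\qquad\tilde\sigma=\sigma,\qquad
\tilde\beta_x=\beta_x\ \ (x\in D_{r_0}),\qquad
\tilde\beta_x\le\beta^\star_x(r_0)\ \ (x\notin D_{r_0}).
\label{eq:set}
\end{equation}
Condition (F) holds if no support lies between two resistances. It also holds
for every $\Theta$ once $r_1$ is large enough.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Assume \eqref{eq:set} and let $r\ge r_0$. The models agree
on $D_{r_0}\supset D_r$. So, with respect to $\tilde\Theta$, the function $v_r$
satisfies condition (a) of Proposition~\ref{prop:structure}, and it satisfies
(b) on $D_{r_0}$. Let $x\notin D_{r_0}$. Then $v_r\le v_{r_0}$ with equality at
$x$, so Theorem~\ref{thm:criterion}(i) and \eqref{eq:set} give
\[
\tilde\pi_xv_r'(x^+)\le\tilde\pi_xv_{r_0}'(x^+)\le v_{r_0}'(x^-)\le v_r'(x^-).
\]
Hence $\tilde v_r=v_r$.

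\emph{Necessity.} By (F) and Theorem~\ref{thm:main}, each support lies in a band
satisfying \eqref{eq:same} at some rate $r\le r_1$. That band contains the band
of the same support at the rate $r_1$. So $\tilde\mu=\mu$, $\tilde\sigma=\sigma$
and $\tilde\beta=\beta$ on $D_{r_1}$.

Suppose that the finite set $Z:=\{\tilde\beta\ne\beta\}$ meets $D_{r_0}$. By
Lemma~\ref{lem:rate}(i) there is a least $r_*\in(r_0,r_1]$ with
$Z\cap D_{r_*}=\emptyset$, and some $z\in Z$ lies in $D_r$ for all
$r\in[r_0,r_*)$. The models agree on $D_{r_*}=\tilde D_{r_*}$, so
$\tilde v_{r_*}=v_{r_*}$. For $r_0\le r<r_*$ we have
\[
v_r'(z^-)=\pi_zv_r'(z^+),\qquad\tilde v_r'(z^-)=\tilde\pi_z\tilde v_r'(z^+).
\]
Let $r\uparrow r_*$. Since $v_{r_*}'(z^+)\ge e^z>0$, we obtain
$\tilde\pi_z=\pi_z$, a contradiction. Thus $\tilde\beta=\beta$ on $D_{r_0}$, and
$\tilde v_{r_0}=v_{r_0}$. Proposition~\ref{prop:structure}(b) for
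$\tilde\Theta$, together with Theorem~\ref{thm:criterion}(i), gives the
inequalities in \eqref{eq:set}.

\emph{Condition (F).} A band with no free end lies between two resistances. For
large $r$ all ends are free, as noted after Lemma~\ref{lem:rate}.
\end{proof}

Condition (F) is automatic in the model of \cite{M1}, so there the theorem
applies to every interval of admissible rates, however short.

\begin{remark}[a free end is needed]
Condition (F) cannot be dropped. Take a single support $z$, with band $(a,b)$ at
a rate $r$. By \eqref{eq:fit}, $v_r/g$ has positive derivative on $(a,z)$ and
negative derivative on $(z,b)$. Choose $y_1\in(a,z)$ and $y_2\in(z,b)$ at which
it takes the same value. Then $h:=h_{y_1,y_2}$ is a multiple of $v_r$. It exceeds
$g$ on $(y_1,y_2)$ and meets $g$ transversally at both ends.

Now place resistances at $y_1$ and $y_2$, strong enough that
$\pi_{y_1}h'(y_1^+)<e^{y_1}$ and $\pi_{y_2}e^{y_2}<h'(y_2^-)$. By
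Proposition~\ref{prop:structure}, the continuation region of the new model is
$(y_1,y_2)$. All these conditions survive small changes of $r,\mu,\sigma,z$ and
$\beta_z$. The rules over a short interval of rates therefore identify none of
the last four parameters.
\end{remark}

\section{Conclusion}
\label{sec:concl}

A free selling threshold, observed at finitely many rates, determines the drift,
the volatility and every level that stays inside its band. Under condition (F),
the rules over an interval of rates determine the model on the region where the
most patient holder waits. Outside that region they give exactly the bounds in
\eqref{eq:set}.

\paragraph{Support against resistance.}
Inside a band with a free end, the two kinds of level are equally well
identified. The remaining asymmetry is that every support lies inside a band,
while a resistance need not. The bound $\beta_z\le\beta_z^\star$ of \cite{M1}
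becomes the equality \eqref{eq:release} at the rate, if there is one, below
which the holder waits through the resistance.

\paragraph{Open questions.}
Theorem~\ref{thm:count} leaves undecided whether $2n+2$ generic rates suffice.
Our proof gives no explicit value for $N(n)$. It also assumes exact
observations, and it gives no stability estimate for noisy thresholds.

\appendix

\section{The drift $\mu=-\sigma^2/2$}
\label{app:zero}

\begin{proof}[Proof of Proposition~\ref{prop:rigid} when $c=\tilde c=0$]
Here $\theta=\tilde\theta\in\{1,-1\}$ and $\rho=\tilde\rho=1$. It is enough to
show that the volatilities and the lists agree, since \eqref{eq:master} then
gives $a=\tilde a$.

\smallskip
\emph{Step 1: $\tilde\sigma=\sigma$.}
Otherwise $\tilde k/k$ is not constant, by \eqref{eq:k}. By \eqref{eq:quad}, $w$
and $\tilde w$ are algebraic over $F$. Lemma~\ref{lem:ax} with $K=F(b)$ gives
$(ik+j\tilde k)b\in\V$ for integers $i,j$ not both zero. So $b\in F$.
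Lemma~\ref{lem:ax} with $K=F$ now gives $kb,\tilde kb\in\V$. By
Lemma~\ref{lem:const}(ii), $b$ is constant, a contradiction.

Hence $\tilde k=k$ and $\tilde w=w$. We regard $\mathcal R$ as a field of germs
through $k=k(r)$.

\smallskip
\emph{Step 2: the discriminant.}
By \eqref{eq:quad}, $w$ is a root of
\begin{equation}
Y^2-\bigl(w_1+w_2+(pq)^{-1}\bigr)Y+w_1w_2\in\mathcal R[Y].
\label{eq:poly}
\end{equation}
Let $\Delta$ be its discriminant. Substituting the formulas of
Lemma~\ref{lem:eq} gives
\[
(pq)^2\Delta=\begin{cases}(\det M-1)^2-4M_{12}M_{21},&a\text{ free},\\
1-e^{-2ka}G_1G_2,&a\text{ pinned}.\end{cases}
\]
The second term has degree $2(z_m-z_1)$ in the first case and $2(z_m-a)$ in the
second. By Lemma~\ref{lem:lead}, up to a constant and the square of a rational
function, $\lc(\Delta)$ therefore equals
\begin{equation}
\begin{cases}
(k-\theta)(k+\theta)(k+\beta_1\theta)(k+\beta_m\theta),&a\text{ free},\ m\ge2,\\
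(k-\theta)(k+\beta_m\theta),&a\text{ pinned}.
\end{cases}
\label{eq:class}
\end{equation}
Since $|\beta_j|<1$, both expressions have a simple zero at $k=\theta$. In these
two cases $\Delta$ is not a square in $\mathcal R$, so \eqref{eq:poly} is the
minimal polynomial of $w$ over $\mathcal R$.

\smallskip
\emph{Step 3: one level and a free lower end.}
In the remaining case, direct substitution shows that the roots of
\eqref{eq:poly} are
\[
e^{-2kz_1}\frac{k+\theta}{k-\theta}\qquad\text{and}\qquad
e^{-2kz_1}\frac{k+\beta_1\theta}{k-\beta_1\theta}.
\]
The first gives $d=0$ in \eqref{eq:master}, so $w$ is the second. Thus
$w\in\mathcal R$, and by Step 2 the other band is of the same kind. The formula
for $w$ determines $z_1$ and $\beta_1$, so the lists agree.

We may now assume that both bands fall under \eqref{eq:class}. Uniqueness of the
minimal polynomial gives
\begin{equation}
\tilde\Delta=\Delta,\qquad\tilde w_1\tilde w_2=w_1w_2.
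\label{eq:minpoly}
\end{equation}
The parity of the order of $\lc(\Delta)$ at $k=-\theta$ shows that the lower
ends are both pinned or both free.

\smallskip
\emph{Step 4: pinned lower ends.}
Here \eqref{eq:minpoly} says that $\tilde R=\pm R$. The pole of $\lc(R)$ in
\eqref{eq:lcR} determines $\beta_m$. So $\lc(\tilde R)=\lc(R)$, the sign is
positive, and Lemma~\ref{lem:strip} applies.

\smallskip
\emph{Step 5: free lower ends and at least two levels.}
By Lemma~\ref{lem:lead}, $w_1$ and $w_2$ both have the leading term
\[
\frac{k+\beta_m\theta}{\beta_m(k-\theta)}\,e^{-2kz_m}.
\]
So $w_1w_2$ determines the top level $z_m$ and its coefficient $\beta_m$. In
particular $w_1$ and $\tilde w_1$ have the same leading term. Next,
$\deg(pq)=4z_m-2z_1$, and hence $\deg\Delta=2z_1-6z_m$. This gives
$\tilde z_1=z_1$, and \eqref{eq:class} gives $\tilde\beta_1=\beta_1$.

It remains to compare the lists above $z_1$. The difference
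$w_1-w_2=-\det M/(pq)$ has degree $2z_1-4z_m$, and so does
$\tilde w_1-\tilde w_2$. By \eqref{eq:minpoly},
\[
(w_1-\tilde w_1)(w_1+\tilde w_1)=w_1(w_1-w_2)-\tilde w_1(\tilde w_1-\tilde w_2).
\]
Each of $w_1$, $\tilde w_1$ and $w_1+\tilde w_1$ has degree $-2z_m$, so
$\deg(w_1-\tilde w_1)\le2z_1-4z_m$. Therefore
$R-\tilde R=(\tilde w_1-w_1)R\tilde R$ has degree at most $2z_1$. By
Lemma~\ref{lem:strip} the lists agree above $z_1$, and hence everywhere.
\end{proof}

\end{document}
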